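# Which Loss Curves Agree with Convex Optimization Theory? A Characterization for SGD with Learning-Rate Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which loss curves SGD can produce on convex problems. For every non-increasing schedule, they are described by three families of linear inequalities, up to a factor 9 in the initial distance and the gradient norms. Two families are classical. The third is an approximate Hermite–Hadamard inequality, which bounds the loss from below. It follows that every convex loss curve is exactly a sum of decaying responses, one per step, and is exactly the curve of a deterministic $\ell_\infty$-regression problem. We apply these results to (i) bound the sudden drop during cooldown on every convex problem, with a sharp constant, and (ii) find the gradient norm needed for the last-iterate bound used in schedule design to be an actual loss curve.

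## 1 Introduction

Loss curves in large model training have a reproducible shape that depends on the learning-rate schedule. A prominent example is the `wsd` schedule, a constant phase followed by a cooldown, for which the loss drops suddenly once the cooldown begins (Hägele et al., 2024).

Schaipp et al. (2025) found that these shapes are reproduced by a last-iterate bound for convex SGD due to Defazio et al. (2023), and used the bound to tune learning rates. They link the drop to a logarithmic term in the bound. They also suggest that it requires non-vanishing gradient norms, caused by either noise or non-smoothness.

However, plotting an upper bound over time does not give a loss curve. A bound can be tight at every step while the worst-case function changes from one step to the next, and it does not limit how fast the loss may fall. To say what agreement with convex theory means, one needs to know which curves convex problems can actually produce.

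**Summary and contributions.** We answer this question for all non-increasing schedules and gradient-norm bounds.

- We prove a new inequality for convex SGD: the loss curve is convex in the cumulative learning rate, up to an explicit error (Theorem 3.1).
- Our main result shows that this was the only missing constraint. Any sequence satisfying it and two classical inequalities is reproduced *exactly, at all steps simultaneously*, by a convex problem whose constants are at most 9 times larger (Theorem 3.2).
- Consequently, every convex loss curve has the additive form familiar from least squares, although the dynamics are nonlinear. Moreover, noise and non-smoothness produce the same curves, up to the factor 9 (Corollary 3.3).
- With peak learning rate $\gamma$ and gradient norm $G$, a sudden drop is at most about $\gamma G^2$, whereas the last-iterate bound predicts order $\gamma G^2\ln T$. If squared gradient norms and the squared initial distance may grow by a logarithmic factor, a single problem follows the bound for all schedules at once, up to a small modification (Section 4).

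**Setup.** We minimize $f(x)=\mathbb E_\zeta[f(x,\zeta)]$ over $\mathbb R^d$ with the iterates

$$x_{t+1}=x_t-\eta_tg_t,\qquad g_t\in\partial f(x_t,\zeta_t),\qquad t\ge1. \tag{1}$$

The step sizes $\eta_t>0$ are deterministic and include the base learning rate $\gamma$. For a minimizer $x_\star$, the *loss curve* is the sequence

$$q_t:=\mathbb E[f(x_t)-f(x_\star)].$$

**The `wsd` schedule.** Our running example has $\eta_t=\gamma$ for $t<T_0$ and $\eta_t=\gamma\frac{T+1-t}{T+1-T_0}$ for $T_0\le t\le T$. The results equally cover constant, cosine, linear and step decay.

**Notation.** Let $D$ bound the initial distance and $G_t$ the gradient norm at step $t$, as in (A2) below. We write $(u)_+=\max(u,0)$ and

$$\tau_t:=\sum_{k=1}^{t-1}\eta_k,\qquad V_t:=\eta_t^2G_t^2.$$

The initialization is treated as step zero, with $G_0:=G_1$, $\eta_0:=D/G_1$, $\tau_0:=-\eta_0$ and $q_0:=0$. In particular, $V_0=D^2$.

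After telescoping its double sum, the bound of Defazio et al. (2023, Thm. 10) reads $q_t\le\Omega_t$, where

$$\Omega_t=\sum_{k=0}^{t-1}\frac{V_k}{2(\tau_{t+1}-\tau_{k+1})}+\frac{\eta_tG_t^2}{2}. \tag{2}$$

## 2 Related Work

**Last-iterate convergence.** Comparing SGD with one of its past iterates goes back to Zhang (2004) and Shamir and Zhang (2013). Harvey et al. (2019) and Zamani and Glineur (2023) prove matching lower bounds using maxima of affine functions. Recent work settles the anytime rate (Kornowski and Shamir, 2026) and gives exact worst-case values for smooth problems (Grimmer and Shen, 2026; Condat and Richtárik, 2026). These results ask how large the loss can be, whereas we prescribe the whole sequence.

Performance estimation describes deterministic trajectories exactly but implicitly, through a semidefinite program (Drori and Teboulle, 2014; Taylor et al., 2017). Hu and Ouyang (2026) give a stochastic counterpart. Our description loses a constant factor, but is explicit and involves only loss values.

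**Shape of optimization curves.** The closest work is by Barzilai et al. (2025). For convex $L$-smooth functions, they show that the curve of gradient descent is convex for constant steps up to $1.75/L$, and that this can fail for larger steps. We allow noise, non-smoothness and schedules, and we prove a converse. Characterizations of all attainable curves have a precedent in numerical linear algebra (Greenbaum et al., 1996).

**Models of loss curves.** Formulas that add one contribution per step have been fitted to training runs (Luo et al., 2025; Bu et al., 2026) and derived for least squares (Li et al., 2025; Colomban et al., 2026). We show that a representation of this kind exists for every convex run.

**Techniques.** Our decomposition proof is modeled on the duality between $H^1$ and BMO (Fefferman and Stein, 1972; Carleson, 1976), and ends with the argument used for Doob's $L^2$ inequality. Section 4.2 uses rare large kicks on a hinge function, as Beretta et al. (2026) do for a lower bound at a single time. No result from these works is needed in our proofs.

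## 3 Characterization Results

We make the following assumptions.

- **(A1)** The function $f:\mathbb R^d\to\mathbb R$ is convex with a minimizer $x_\star$, and $\mathbb E[g_t\mid\mathcal F_t]\in\partial f(x_t)$. Here $\mathcal F_t$ is the history before $\zeta_t$ is drawn.
- **(A2)** It holds that $\mathbb E\|x_1-x_\star\|^2\le D^2$ and $\mathbb E\|g_t\|^2\le G_t^2$ for all $t$.

The condition on $g_t$ in (A1) holds when each $f(\cdot,\zeta)$ is convex and the samples are i.i.d.

### 3.1 A Hermite–Hadamard Inequality

**Theorem 3.1.** *Under (A1) and (A2), for any schedule and all $1\le s<t$,*

$$2\sum_{k=1}^{t-1}\eta_kq_k\le D^2+\sum_{k=1}^{t-1}V_k, \tag{3}$$

$$2\sum_{k=s}^{t-1}\eta_kq_k\le(\tau_t-\tau_s)(q_s+q_t)+\sum_{k=s}^{t-1}V_k. \tag{4}$$

Inequality (3) is the classical bound on the average loss. To our knowledge, (4) is new. It says that the average loss over any window is at most the mean of the two endpoint values, plus the average of $\eta_kG_k^2/2$. Without this error term, it is a discrete form of the Hermite–Hadamard inequality for convex functions of $\tau$. Note that it bounds $q_t$ from *below* in terms of earlier losses.

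The proof compares the iterates once with $x_s$ and once with the conditional mean of the *future* iterate $x_t$. The two distance terms then cancel (Appendix B.1).

### 3.2 Description of All Loss Curves

For the converse, we consider schedules without warmup.

- **(A3)** The sequences $(\eta_t)_{t\ge1}$ and $(G_t)_{t\ge1}$ are positive and non-increasing, $\eta_1G_1\le D$, and $\sum_t\eta_t=\infty$.

A finite schedule is continued by repeating its last value. The third family of inequalities is the Lipschitz bound

$$|q_{t+1}-q_t|\le\eta_tG_t^2,\qquad t\ge0. \tag{5}$$

A *response to step* $k\ge0$ is a non-negative sequence $\varphi$ with two properties:

- $\varphi(t)=0$ for $t\le k$;
- the points $(\tau_t,\varphi(t))$ with $t>k$ lie on the graph of a convex non-increasing function.

Its *area* is $|\varphi|:=\frac12\sum_{t\ge0}\eta_t\big(\varphi(t)+\varphi(t+1)\big)$.

**Theorem 3.2.** *Assume (A3), and let $(q_t)_{t\ge1}$ be any non-negative sequence. Each of the following statements implies the next.*

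**(a)** *For every $T$, there is a run of SGD satisfying (A1) and (A2) whose loss curve begins with $q_1,\dots,q_T$.*

**(b)** *The sequence satisfies (3), (4) and (5).*

**(c)** *The sequence satisfies (5), and there are responses $\varphi_k$ to the steps $k\ge0$ such that*

$$q_t=\sum_{k=0}^{t-1}\varphi_k(t)\quad\text{for all }t,\qquad|\varphi_k|\le40V_k\quad\text{for all }k. \tag{6}$$

**(d)** *For every $T$, there are a function $f(x)=\|Ax-b\|_\infty$ on $\mathbb R^{T+1}$ and a deterministic run of (1), with $g_t\in\partial f(x_t)$, such that for all $t\le T$,*

$$f(x_t)-f(x_\star)=q_t,\qquad\|x_1-x_\star\|\le9D,\qquad\|g_t\|\le9G_t.$$

*Statement (d) gives (a) with constants $(9D,9G_t)$ up to any horizon. Hence the four statements are equivalent up to universal factors in the constants.*

The factor 9 affects only $D$ and $G_t$. The curve itself is reproduced without error.

The main step is (b)⇒(c). We test the curve against an arbitrary linear functional and split that functional into instances of (4) on nested windows. We then show that the total error of these instances can be charged to responses. The proof is in Appendices A and B.

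The theorem also applies to finite runs, with no assumption beyond the horizon.

**Corollary 3.3.** *Suppose a run satisfies (A1) and (A2) for $t\le T$, with positive non-increasing $\eta_t,G_t$ and $\eta_1G_1\le D$. Then $q_1,\dots,q_T$ has the form (6), and it is the curve of a deterministic $\ell_\infty$-regression problem as in (d).*

Thus any dimension-free statement about loss curves of the deterministic subgradient method transfers to SGD with constants $(9D,9G_t)$. This includes statements certified by performance estimation.

> **Takeaway:** Three families of linear inequalities contain everything that convexity says about a loss curve, up to a factor 9. The $\ell_\infty$-regression problem, used as a toy example by Schaipp et al. (2025), generates all such curves.

The decomposition also explains the form of (2). Any response to step $k$ satisfies $\varphi(t)\le2|\varphi|/(\tau_t-\tau_k)$. Inserting this into (6) recovers (2) up to a constant.

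> **Takeaway:** The true loss curve and the bound have the same structure: one decaying term per step, weighted by $\eta_k^2G_k^2$. The bound replaces each term by its envelope, a hyperbola.

**Remark 3.4.** The run in (d) selects particular subgradients at kinks. After an arbitrarily small change of the curve and the constants, it can be replaced by a run on a convex function that is differentiable at every iterate (Appendix B.3).

## 4 Applications

### 4.1 Size of the Sudden Drop

We measure the drop against the trend of the loss before the cooldown.

**Corollary 4.1.** *Assume (A1) and (A2), with any schedule. Let $1\le s<T_0\le T$ be such that $L:=\tau_{T_0}-\tau_s$ exceeds $\ell:=\tau_T-\tau_{T_0}$. Suppose that $|q_t-(\alpha-\beta\tau_t)|\le\varepsilon$ for $s\le t\le T_0$, where $\beta\ge0$. If $\eta_k\le\gamma$ and $G_k\le G$ for $s\le k<T$, then*

$$\max_{T_0\le t\le T}\big(\alpha-\beta\tau_t-q_t\big)\le\frac{L+\ell}{L-\ell}\,\gamma G^2+\frac{4L}{L-\ell}\,\varepsilon. \tag{7}$$

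For a cooldown that is short relative to the window, the right-hand side is about $\gamma G^2+4\varepsilon$, whatever the shape of the cooldown. It depends on neither $D$ nor the optimal value.

The constant in front of $\gamma G^2$ is sharp. Take $f(x)=G\max\{0,x^{(1)},\dots,x^{(n)}\}$, start at $\gamma G(1,\dots,1)$, and use $\eta_t=\gamma$ and $g_t=Ge_t$. The loss equals $\gamma G^2$ for $n$ steps and then falls to zero, while (7) gives $\frac n{n-2}\gamma G^2$. This run also attains equality in (4).

> **Takeaway:** On every convex problem, a sudden drop of size $h$ requires squared gradient norms of at least about $h/\gamma$.

### 4.2 The Bound as a Loss Curve

Consider `wsd` with $T_0=0.8T$, $G_t=G$ and $\gamma=D/(G\sqrt T)$. From (2),

$$\Omega_t=\tfrac12\gamma G^2\ln T+O(\gamma G^2)\quad\text{for }0.4T\le t\le0.8T,\qquad\Omega_T=O(\gamma G^2).$$

Suppose a convex run with gradient bound $G'$ follows $\Omega_t$ up to an additive constant and an error $O(\gamma G^2)$. Apply Corollary 4.1 with $\beta=0$, $L\sim0.4\gamma T$ and $\ell\sim0.1\gamma T$. Whatever the initial distance, we obtain

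$$G'^2\ge(0.3-o(1))\,G^2\ln T. \tag{8}$$

So for large $T$, no convex problem with gradient norm $O(G)$ has $\Omega_t$ as its loss curve.

This logarithm is essentially the only obstruction, even if one problem must serve all schedules. To state this, we replace each hyperbola in (2) by a tangent near its pole:

$$\widetilde\Omega_t:=G^2\sum_{k=0}^t\psi(\eta_k,\tau_{t+1}-\tau_{k+1}),\qquad
\psi(\eta,\Delta):=\begin{cases}\eta^2/(2\Delta),&\Delta\ge2\eta,\\ \eta/2-\Delta/8,&\Delta<2\eta.\end{cases}$$

For example, the constant schedule has $\Omega_t-\widetilde\Omega_t=\gamma G^2/8$ once $t\ge2$ and $\gamma t\ge2D/G$.

**Theorem 4.2.** *Fix $D,G,\varepsilon>0$, $T\in\mathbb N$ and $R\ge2$, and set $\eta_0=D/G$. There are a single problem with convex Lipschitz losses and i.i.d. samples, and a single starting point, with the following property. For every schedule with $\sum_{k=0}^T\eta_k\le R\min_{0\le k\le T}\eta_k$ and every $1\le t\le T$,*

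$$|q_{t+1}-\widetilde\Omega_t|\le\varepsilon,\qquad\|x_1-x_\star\|^2\le3(1+\ln R)D^2,\qquad\mathbb E\|g_t\|^2\le3(1+\ln R)G^2.$$

One value of $R$, polynomial in $T$, covers cosine, linear decay and `wsd` with every cooldown length, for base learning rates in any polynomial range. In that case $\ln R=O(\ln T)$, which matches (8).

> **Takeaway:** Up to the modification above, the curves predicted by the bound for different schedules are the loss curves of one convex problem. Its gradient norm must exceed the nominal $G$ by a factor of order $\sqrt{\ln T}$.

## 5 Limitations

We have not optimized the factor 9, and the dimension in Theorem 3.2(d) grows with $T$. Statement (b) concerns infinite sequences. For a finite training log the inequalities are necessary, but sufficiency requires a continuation that also satisfies them.

Theorem 3.2 treats one schedule at a time. The responses are not unique and may depend on the whole schedule. Characterizing all families of curves that one problem can produce under different schedules remains open.

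Warmup is covered by Theorem 3.1 and Corollary 4.1. For Theorem 3.2 one starts counting after warmup, which is why we allow a random $x_1$.

Some monotonicity is needed for the converse. Take $\eta_t=1$, $G_1=\delta$, $G_t=1$ for $t\ge2$, and $D=1/\delta$. For small $\delta$, the sequence $(\frac12,\frac12,0,0,\dots)$ satisfies (3)–(5). Yet a convex run with gradient bounds $KG_t$ has $q_1-q_3\le K^2\delta(1+\delta)$, so no universal $K$ suffices.

Finally, we do not prove that non-convex training with AdamW satisfies (3)–(5) with realistic constants. The theorem reduces the question of whether such a curve is a convex loss curve to these inequalities.

## 6 Conclusion

Up to a universal constant, the loss curves of convex SGD are the sequences that satisfy the classical average bound, a Lipschitz bound, and an approximate Hermite–Hadamard inequality. The additive form of the last-iterate bound is therefore a property of the true curves, while its logarithmic drop is not attained at the nominal gradient norm. Any sequence satisfying the inequalities is exactly a convex loss curve, whichever model and optimizer produced it.

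## References

- Barzilai, G., Shamir, O., Zamani, M. (2025). Are convex optimization curves convex? arXiv:2503.10138.
- Beretta, G., Cesari, T., Colomboni, R., Paudice, A. (2026). New bounds for the last iterate of the stochastic subgradient method. arXiv:2606.24879.
- Bu, Z., Xu, S., Mao, J. (2026). Convex dominance in deep learning I: A scaling law of loss and learning rate. arXiv:2602.07145.
- Carleson, L. (1976). Two remarks on $H^1$ and BMO. *Advances in Mathematics* 22.
- Colomban, N., Bach, F., Schaipp, F. (2026). Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features. arXiv:2610.16518.
- Condat, L., Richtárik, P. (2026). Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
- Defazio, A., Cutkosky, A., Mehta, H., Mishchenko, K. (2023). Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.
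- Drori, Y., Teboulle, M. (2014). Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming* 145.
- Fefferman, C., Stein, E. M. (1972). $H^p$ spaces of several variables. *Acta Mathematica* 129.
- Greenbaum, A., Pták, V., Strakoš, Z. (1996). Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications* 17.
- Grimmer, B., Shen, Q. (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
- Hägele, A., et al. (2024). Scaling laws and compute-optimal training beyond fixed training durations. *NeurIPS*.
- Harvey, N., Liaw, C., Plan, Y., Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*.
- Hu, H., Ouyang, Y. (2026). Stochastic interpolation via a polynomial-size semidefinite program. arXiv:2612.00831.
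- Kornowski, G., Shamir, O. (2026). Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.
- Li, B., et al. (2025). Functional scaling laws in kernel regression: Loss dynamics and learning rate schedules. *NeurIPS*.
- Luo, K., et al. (2025). A multi-power law for loss curve prediction across learning rate schedules. *ICLR*.
- Schaipp, F., Hägele, A., Taylor, A., Şimşekli, U., Bach, F. (2025). The surprising agreement between convex optimization theory and learning-rate scheduling for large model training. *ICML*. arXiv:2501.18965.
- Shamir, O., Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.
- Taylor, A., Hendrickx, J., Glineur, F. (2017). Exact worst-case performance of first-order methods for composite convex optimization. *SIAM Journal on Optimization* 27.
- Zamani, M., Glineur, F. (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
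- Zhang, T. (2004). Solving large scale linear prediction problems using stochastic gradient descent algorithms. *ICML*.

# Appendix

- Appendix A: two lemmas on real sequences.
- Appendix B: proofs for Section 3.
- Appendix C: proofs for Section 4.

## A Auxiliary Lemmas

Assume (A3). Then both $\eta_k$ and $V_k/\eta_k$ are non-increasing for $k\ge0$.

Fix real numbers $C_0,\dots,C_N$, viewed as values at the nodes $\tau_0,\dots,\tau_N$. The terms affine, concave, chord and slope refer to the variable $\tau$. For $i<j<l$, let $C[i,j,l]$ be the second divided difference, that is, the coefficient of $\tau^2$ in the parabola through the three corresponding points. Let $w_0,\dots,w_{N-1}\ge0$ satisfy

$$C[k,k+1,j]\le w_k\qquad\text{whenever }k+2\le j\le N. \tag{9}$$

A *window* is an index interval $I=[s,t]\subseteq[0,N]$ with $t\ge s+2$. Its *steps* are $k=s,\dots,t-1$. Define

$$V(I):=\sum_{k=s}^{t-1}V_k,\qquad P_I(i):=(\tau_i-\tau_s)_+(\tau_t-\tau_i)_+.$$

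For $\lambda>0$, call $I$ *$\lambda$-deep* if $C_i-\lambda\tau_i^2$ lies on or below its chord over $I$. Equivalently, the chord of $C$ over $I$ exceeds $C$ by at least $\lambda P_I$ on $I$.

**Lemma A.1.** *If $I=[s,t]$ is $\lambda$-deep, then*

$$\sqrt\lambda\,V(I)\le\sqrt{10}\sum_{k=s}^{t-1}V_k\sqrt{w_k}.$$

*Proof.* **Step 1: the unweighted inequality.** Let $L=\tau_t-\tau_s$ and $S=\sum_{k=s}^{t-1}\eta_k\sqrt{w_k}$. We show that $\lambda L^2\le10S^2$.

Let $Z$ be the chord of $C$ over $I$ minus $C$. Then $Z_s=Z_t=0$ and $Z\ge\lambda P_I$. First,

$$w_s\ge C[s,s+1,t]=Z_{s+1}/P_I(s+1)\ge\lambda,$$

so $\lambda\eta_s^2\le S^2$.

Let $M=\max_IZ$, attained at an interior index $n$. Some node lies within $\eta_s/2$ of the midpoint of $[\tau_s,\tau_t]$, so $M\ge\lambda(L^2-\eta_s^2)/4$. Hence $\lambda L^2\le4M+S^2$, and it suffices to prove $\sqrt M\le\frac32S$. This follows by summing, over $s\le k<n$, the inequality

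$$\sqrt{M-Z_k}-\sqrt{M-Z_{k+1}}\le\tfrac32\eta_k\sqrt{w_k}. \tag{10}$$

To prove (10), we may assume $Z_k<Z_{k+1}$. Let $\Pi$ be the polynomial of degree at most two, with $\tau^2$-coefficient $-w_k$, that agrees with $Z$ at $\tau_k$ and $\tau_{k+1}$. By (9),

$$\Pi(\tau_j)\le Z_j\le M\qquad\text{for }k\le j\le t.$$

In particular, $\Pi(\tau_t)\le0\le\Pi(\tau_k)<\Pi(\tau_{k+1})$. So $w_k>0$, and $\Pi$ has its vertex $v$ in $(\tau_k,\tau_t)$. Some node $\tau_j$ with $k\le j\le t$ lies within $\eta_k/2$ of $v$. Therefore

$$M':=\max\{M,\Pi(v)\}\le M+w_k\eta_k^2/4.$$

The function $u\mapsto\sqrt{M'-\Pi(u)}=\sqrt{M'-\Pi(v)+w_k(u-v)^2}$ is $\sqrt{w_k}$-Lipschitz. Thus

$$\sqrt{M-Z_k}\le\sqrt{M'-Z_k}\le\sqrt{M'-Z_{k+1}}+\eta_k\sqrt{w_k}\le\sqrt{M-Z_{k+1}}+\tfrac32\eta_k\sqrt{w_k}.$$

**Step 2: initial segments.** We show that for every $s<m\le t$,

$$\sum_{k=s}^{m-1}\eta_k\big(\sqrt{10w_k}-\sqrt\lambda\big)\ge0. \tag{11}$$

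The case $m=t$ is Step 1, so let $m<t$. Let $B_i$ be $C_i-\lambda\tau_i^2$ minus its chord over $I$. Then $B\le0$ on $I$ and $B_s=B_t=0$.

The least concave majorant of $B$ on $[s,m]$ starts at zero and is non-positive, so it is non-increasing. Split $[s,m]$ at the indices where this majorant touches $B$. There are two kinds of pieces.

- A piece with at least two steps is $\lambda$-deep. By Step 1, its contribution to (11) is non-negative.
- On a piece $[k,k+1]$, we have $B_k\ge B_{k+1}$ and $B_{k+1}\le0=B_t$. Hence $B[k,k+1,t]\ge0$, which gives $w_k\ge\lambda$. Its contribution is again non-negative.

**Step 3: weights.** Multiply the $k$-th term in (11) by the non-increasing positive weight $V_k/\eta_k$. All partial sums in (11) are non-negative, so Abel summation shows that the weighted sum up to $t-1$ is non-negative. This is the claim. ∎

**Lemma A.2.** *Let $\widehat C$ be the least concave majorant of $C$ on $[0,N]$. There are finitely many windows $I$ and weights $\delta_I>0$ such that*

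$$\widehat C-C=\sum_I\delta_IP_I,\qquad\sum_I\delta_IV(I)\le40\sum_{k=0}^{N-1}V_kw_k.$$

*Proof.* Start with the remainder $\widehat C-C$, which is non-negative and vanishes at $0$ and $N$. While the remainder is not zero, choose a window $I$ such that the remainder vanishes at both ends and is positive inside. Subtract the largest multiple $\delta_IP_I$ that keeps it non-negative.

Each subtraction creates a new zero, so the procedure terminates and gives the first identity. Any two chosen windows are nested or share no step. Of two nested windows, the larger is chosen first.

For a chosen window $I$, put $\lambda_I:=\sum_{J\supseteq I}\delta_J$. We claim that $I$ is $\lambda_I$-deep. Just after $I$ is processed, the remainder on $I$ equals

$$\widehat C-C-\sum_{J\supseteq I}\delta_JP_J.$$

The majorant $\widehat C$ is affine on $I$, because it strictly exceeds $C$ at all interior indices. Each $P_J$ with $J\supseteq I$ equals $-\tau^2$ plus an affine function on $I$. So the remainder is an affine function minus $(C-\lambda_I\tau^2)$. It is non-negative and vanishes at both ends of $I$, which proves the claim.

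Write $I\ni k$ if $k$ is a step of $I$, and set $W_k:=\sum_{I\ni k}\delta_I$. The windows $I\ni k$ form a chain, and their $\lambda_I$ are the successive partial sums of their weights. Therefore

$$\sum_{I\ni k}\frac{\delta_I}{\sqrt{\lambda_I}}\le\int_0^{W_k}\frac{d\lambda}{\sqrt\lambda}=2\sqrt{W_k}.$$

Let $\Sigma:=\sum_I\delta_IV(I)=\sum_kV_kW_k$. By Lemma A.1 and Cauchy–Schwarz,

$$\Sigma\le\sqrt{10}\sum_kV_k\sqrt{w_k}\sum_{I\ni k}\frac{\delta_I}{\sqrt{\lambda_I}}\le2\sqrt{10}\sum_kV_k\sqrt{w_kW_k}\le\Big(40\,\Sigma\sum_kV_kw_k\Big)^{1/2}.$$

This gives $\Sigma\le40\sum_kV_kw_k$. ∎

## B Missing Proofs

### B.1 Proof of Theorem 3.1 and of (a)⇒(b)

Let $v_t=\mathbb E[g_t\mid\mathcal F_t]$, so that $\mathbb E\|v_t\|^2\le G_t^2$. The iterates are square-integrable. Since $0\le f(x_t)-f(x_\star)\le\langle v_t,x_t-x_\star\rangle$, each $q_t$ is finite.

Let $u$ be $\mathcal F_s$-measurable and square-integrable, with $f(u)$ integrable. For $k\ge s$, expanding the square and using (A1) gives

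$$2\eta_k\,\mathbb E[f(x_k)-f(u)]\le\mathbb E\|x_k-u\|^2-\mathbb E\|x_{k+1}-u\|^2+V_k. \tag{12}$$

Summing with $u=x_\star$ gives (3). Summing with $u=x_s$ gives

$$2\sum_{k=s}^{t-1}\eta_k(q_k-q_s)\le-\mathbb E\|x_t-x_s\|^2+\sum_{k=s}^{t-1}V_k.$$

Now take $u=\mathbb E[x_t\mid\mathcal F_s]$. By Jensen's inequality, $f(x_\star)\le f(u)\le\mathbb E[f(x_t)\mid\mathcal F_s]$ and $\mathbb E\|x_s-u\|^2\le\mathbb E\|x_s-x_t\|^2$. Hence

$$2\sum_{k=s}^{t-1}\eta_k(q_k-q_t)\le\mathbb E\|x_t-x_s\|^2+\sum_{k=s}^{t-1}V_k.$$

Adding the last two displays and dividing by two gives (4).

It remains to check (5). For $t\ge1$, inequality (4) on a single step gives $q_t-q_{t+1}\le\eta_tG_t^2$. Under (A3), we also have

$$q_{t+1}-q_t\le\mathbb E\langle v_{t+1},x_{t+1}-x_t\rangle\le\eta_tG_tG_{t+1}\le\eta_tG_t^2.$$

For $t=0$, we have $0\le q_1\le DG_1=\eta_0G_0^2$. ∎

### B.2 Proof of (b)⇒(c)

**Reduction to a linear inequality.** Let $\mathcal K_k$ be the set of responses to step $k$ with area at most $40V_k$. It is convex and bounded in each coordinate. By Fatou's lemma it is closed under pointwise limits, and hence compact in the product topology.

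By compactness of $\prod_k\mathcal K_k$, it suffices to satisfy (6) for $t\le T$, for each fixed $T$. By the separation theorem in $\mathbb R^T$, it then suffices to show that for every $c\in\mathbb R^T$,

$$\sum_{t=1}^Tc_tq_t\le\sum_{k=0}^{T-1}\sup_{\varphi\in\mathcal K_k}\sum_{t=1}^Tc_t\varphi(t). \tag{13}$$

For $j\ge k+2$, define the *ramp*

$$r_{kj}(t):=(\tau_j-\tau_t)_+\mathbf 1_{\{t>k\}}.$$

It is a response to step $k$, with $2|r_{kj}|=(\tau_j-\tau_k)(\tau_j-\tau_{k+1})$.

Put $C_i:=\sum_{t=1}^Tc_t(\tau_i-\tau_t)_+$. The terms with $t\le k$ are affine on the nodes $i\ge k$, and the other terms vanish at $i=k$ and $i=k+1$. Thus

$$C[k,k+1,j]=\frac{\sum_{t=1}^Tc_tr_{kj}(t)}{2|r_{kj}|}.$$

Set $w_k:=\sup_{j\ge k+2}(C[k,k+1,j])_+$. These numbers are finite and vanish for $k\ge T$. The set $\mathcal K_k$ contains $0$ and each $40V_kr_{kj}/|r_{kj}|$. So (13) follows once we prove

$$\sum_{t=1}^Tc_tq_t\le80\sum_kV_kw_k. \tag{14}$$

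**The hypothesis on one window.** Fix $N>T$ and define

$$\mathcal E(Y):=\sum_{k=0}^{N-1}\frac{Y_{k+1}-Y_k}{\eta_k}\,(q_{k+1}-q_k).$$

For a window $I=[s,t]$, the slope of $P_I$ on its step $k$ is $\tau_s+\tau_t-\tau_k-\tau_{k+1}$. Summation by parts gives

$$\mathcal E(P_I)=\Big[2\sum_{k=s}^{t-1}\eta_kq_k-(\tau_t-\tau_s)(q_s+q_t)\Big]+\sum_{k=s}^{t-1}\eta_k(q_{k+1}-q_k).$$

The bracket is at most $V(I)$. For $s\ge1$ this is (4), and for $s=0$ it follows from (3), $q_0=0$ and $q_t\ge0$. The last sum is at most $V(I)$ by (5). So $\mathcal E(P_I)\le2V(I)$, and Lemma A.2 yields

$$\mathcal E(\widehat C)-\mathcal E(C)\le80\sum_kV_kw_k.$$

**Boundary terms.** Let $p=\sum_tc_t$. The slope of $C$ on step $k$ is $\sum_{t\le k}c_t$, so

$$\mathcal E(C)=p\,q_N-\sum_tc_tq_t.$$

Let $p_N$ be the last slope of $\widehat C$. The slopes of $\widehat C$ are non-increasing, $q\ge0$ and $q_0=0$. Summation by parts therefore gives $\mathcal E(\widehat C)\ge p_Nq_N$. Altogether,

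$$\sum_tc_tq_t\le80\sum_kV_kw_k+(p-p_N)\,q_N. \tag{15}$$

We have $p_N=(C_N-C_i)/(\tau_N-\tau_i)$ for some $i<N$. The sequence $C_i-p\tau_i$ is constant for $i\ge T$. Hence $|p-p_N|\le K/(\tau_N-\tau_T)$ with $K$ independent of $N$, and this tends to zero.

By (3), $2\sum_{k<t}\eta_kq_k\le D^2+\eta_1G_1^2\tau_t$ for all $t$. Since $\tau_t\to\infty$, the sequence $(q_N)$ has a bounded subsequence. Letting $N\to\infty$ along it in (15) proves (14). ∎

### B.3 Proof of (c)⇒(d) and of Remark 3.4

**Responses are sums of ramps.** Fix $k$. The numbers $\sigma_t=(\varphi_k(t)-\varphi_k(t+1))/\eta_t$ for $t>k$ are non-negative and non-increasing. Since the area is finite and $\tau_t\to\infty$, both $\varphi_k(t)$ and $\sigma_t$ tend to zero. With $\alpha_{kj}:=\sigma_{j-1}-\sigma_j\ge0$, we obtain

$$\varphi_k=\sum_{j\ge k+2}\alpha_{kj}r_{kj},\qquad2|\varphi_k|=\sum_{j\ge k+2}\alpha_{kj}(\tau_j-\tau_k)(\tau_j-\tau_{k+1}).$$

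**The trajectory.** We work in $\ell^2$, with one coordinate for each pair $(k,j)$. Define

$$x_t(k,j):=\sqrt{\alpha_{kj}}\,r_{kj}(t).$$

Then $\|x_t\|^2\le\sum_{k<t}2|\varphi_k|<\infty$. In particular, $\|x_1\|^2\le80D^2$. Set $g_t:=(x_t-x_{t+1})/\eta_t$, so that the update (1) holds. Explicitly,

$$g_t(k,j)=\begin{cases}\sqrt{\alpha_{kj}},&k<t<j,\\ -\sqrt{\alpha_{kj}}\,(\tau_j-\tau_{t+1})/\eta_t,&k=t,\\ 0,&\text{otherwise.}\end{cases}$$

The vector $x_t$ is non-negative, and every $g_s(k,j)$ is at most $\sqrt{\alpha_{kj}}$. For $s=t$, equality holds on the support of $x_t$. Hence, for all $s,t\ge1$,

$$\langle g_s,x_t\rangle\le\langle g_t,x_t\rangle=\sum_{k,j}\alpha_{kj}r_{kj}(t)=q_t. \tag{16}$$

**Gradient norms.** By (6),

$$q_t-q_{t+1}=\eta_t\sum_{k<t<j}\alpha_{kj}-\sum_j\alpha_{tj}(\tau_j-\tau_{t+1}).$$

Combining this with the formula for $g_t$ and with (5) gives

$$\eta_t^2\|g_t\|^2=\eta_t^2\sum_{k<t<j}\alpha_{kj}+\sum_j\alpha_{tj}(\tau_j-\tau_{t+1})^2=\eta_t(q_t-q_{t+1})+2|\varphi_t|\le81V_t.$$

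**The function.** The span of $x_1,g_1,\dots,g_T$ contains $x_1,\dots,x_T$. Embed it isometrically in $\mathbb R^{T+1}$. Let $A$ have the rows $0,g_1,\dots,g_T$. Let $b=-B(1,\dots,1)$, where $B>\max_{s,t\le T}|\langle g_s,x_t\rangle|$. Then

$$f(x)=\|Ax-b\|_\infty=\max\Big\{B,\ \max_{s\le T}|B+\langle g_s,x\rangle|\Big\}$$

attains its minimum $B$ at $x_\star=0$. By (16), $f(x_t)=B+q_t$. The affine minorant $B+\langle g_t,\cdot\rangle$ touches $f$ at $x_t$, so $g_t\in\partial f(x_t)$. This completes the proof of Theorem 3.2. ∎

**Proof of Remark 3.4.** Let $h(y)=y^2/(4\eta_1)$ on $\mathbb R$. Let $y_t$ be the iterates of gradient descent on $h$, with steps $\eta_t$ and $y_1=\varepsilon>0$. They are positive and distinct. Define

$$\tilde f(x,y)=\max\Big\{0,\ \max_{s\le T}\big[\langle g_s,x\rangle+h(y_s)+h'(y_s)(y-y_s)\big]\Big\}.$$

This function attains its minimum $0$ at the origin. By (16) and strict convexity of $h$, only the piece $s=t$ is active at $(x_t,y_t)$. So $\tilde f$ is differentiable there, with gradient $(g_t,h'(y_t))$ and value $q_t+h(y_t)$. The changes to the curve and the constants vanish as $\varepsilon\to0$. ∎

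### B.4 Proof of Corollary 3.3

For $t\ge T$, set $\eta_t=\eta:=\eta_T$ and $G_t=G_T$. Continue the run from $x_T$ with proximal steps,

$$x_{t+1}=\arg\min_x\Big\{f(x)+\frac{\|x-x_t\|^2}{2\eta}\Big\}.$$

Put $v_T=\mathbb E[g_T\mid\mathcal F_T]$ and $v_{t+1}=(x_t-x_{t+1})/\eta\in\partial f(x_{t+1})$. Monotonicity of $\partial f$ gives $\|v_{t+1}\|\le\|v_t\|$, so $\mathbb E\|v_t\|^2\le G_T^2$ for all $t\ge T$. Moreover,

$$0\le f(x_t)-f(x_{t+1})\le\eta\langle v_t,v_{t+1}\rangle\le\tfrac\eta2\big(\|v_t\|^2+\|v_{t+1}\|^2\big).$$

This proves (5) for $t\ge T$. It also gives, for any $u$,

$$\|x_t-u\|^2-\|x_{t+1}-u\|^2\ge2\eta\big(f(x_{t+1})-f(u)\big)+\eta^2\|v_{t+1}\|^2\ge2\eta\big(f(x_t)-f(u)\big)-\eta^2\|v_t\|^2.$$

Thus (12) holds at every step of the continued run, and (3) and (4) follow as in Appendix B.1. The continued curve satisfies (b), and therefore (c) and (d). ∎

## C Analysis of the Applications

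### C.1 Proof of Corollary 4.1

The trend $a_t=\alpha-\beta\tau_t$ satisfies

$$2\sum_{k=s}^{t-1}\eta_ka_k-(\tau_t-\tau_s)(a_s+a_t)=\beta\sum_{k=s}^{t-1}\eta_k^2\ge0.$$

Hence (4) also holds for the sequence $q-a$.

Let $h$ be the maximum in (7), attained at $t$, and put $\ell'=\tau_t-\tau_{T_0}\le\ell$. Applying (4) to $q-a$ on $[s,t]$ gives

$$-2\varepsilon L-2h\ell'\le(L+\ell')(\varepsilon-h)+\gamma G^2(L+\ell').$$

So $h(L-\ell')\le\gamma G^2(L+\ell')+4\varepsilon L$, which implies (7). ∎

### C.2 Proof of Theorem 4.2

**The problem.** Let $\rho$ be a random variable with $\mathbb P(\rho>u)=\min\{1,4/u^2\}$ for $0<u\le R$, and with $\rho=2R$ whenever $\rho>R$. Integrating its tail gives

$$\mathbb E(\eta\rho-\Delta)_+=8\psi(\eta,\Delta)\quad\text{for }0\le\Delta\le R\eta,\qquad\mathbb E\rho^2=16+8\ln(R/2).$$

Let $n$ be large, and let $\rho_1,\dots,\rho_n$ be the quantiles of $\rho$ at levels $i/n$. Their empirical distribution function is within $1/n$ of that of $\rho$. Put $a=G/2$ and $b=G/\sqrt{8n}$.

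A sample is a triple $\zeta=(\iota,\sigma,\rho)$ with independent entries, where $\iota$ is uniform on $\{1,\dots,n\}$ and $\sigma$ is a uniform sign. For $x=(y,z)\in\mathbb R^n\times\mathbb R^n$, define

$$f(x,\zeta)=b\sum_i(y_i)_++a\sum_i(z_i)_+-a\sigma\rho\,z_\iota.$$

The last term has mean zero, so $x_\star=0$ is a minimizer, with value zero. Start at $y_i=b\eta_0\rho_i$ and $z=0$, and use the derivative $0$ at each kink.

**The loss curve.** Fix $0\le t\le T$ and write $\Delta_k=\tau_{t+1}-\tau_{k+1}\le R\eta_k$. At $x_{t+1}$, the $y$-block contributes

$$b^2\sum_i(\eta_0\rho_i-\Delta_0)_+=G^2\psi(\eta_0,\Delta_0)+O(1/n).$$

With probability at least $1-T^2/n$, the first $T$ sampled indices are distinct. On this event, the sample of step $k$ contributes $a^2(\eta_k\rho-\Delta_k)_+$ if its sign is positive, and zero otherwise. The unconditional mean of this expression is $G^2\psi(\eta_k,\Delta_k)$.

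Since $\eta_k\le R\eta_0$ and $\rho\le2R$, the loss of the $z$-block and these expressions are bounded independently of $n$ and of the schedule. Hence $q_{t+1}=\widetilde\Omega_t+O(1/n)$, uniformly over the schedules considered.

**The constants.** The same argument shows that the expected squared norm of the mean gradient at $x_{t+1}$ is

$$\frac{G^2}8\sum_{k=0}^t\mathbb P(\eta_k\rho>\Delta_k)+O(1/n)=\frac{G^2}8+G^2\sum_{k=0}^{t-1}\min\Big\{\frac18,\frac{\eta_k^2}{2\Delta_k^2}\Big\}+O(1/n).$$

For $r\ge0$, we have $\min\{1/8,r^2/2\}\le\frac13\ln(1+r)$. Also,

$$\prod_{k=0}^{t-1}\Big(1+\frac{\eta_k}{\Delta_k}\Big)=\frac{\tau_{t+1}-\tau_0}{\eta_t}\le R.$$

So the sum of minima is at most $\frac13\ln R$. Adding the noise variance $a^2\mathbb E\rho^2$ gives

$$\mathbb E\|g_{t+1}\|^2\le G^2\Big(\tfrac18+\tfrac13\ln R+4+2\ln\tfrac R2\Big)+O(1/n).$$

Finally, $\|x_1\|^2=D^2\big(2+\ln\frac R2\big)+O(1/n)$. Both factors in parentheses are strictly less than $3(1+\ln R)$. Taking $n$ large enough completes the proof. ∎
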